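# Gray-box Learning of Serial Compositions with Optimally Few Output Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known Mealy machine $A$ feeds an unknown Mealy machine $B$, and only their composition can be queried. Abel and Reineke showed that a minimum-size model of $B$, with $n$ states, can be learned with $n$ equivalence queries. They left the number of output queries open. We determine it for fixed alphabets. If $B$ has $k\ge2$ input symbols, then for every rational $\alpha>0$, a deterministic learner with $\lceil\alpha n\rceil$ equivalence queries needs $\Theta(n^{1+(k-1)/\alpha})$ output queries in the worst case. The upper bound depends neither on $A$ nor on the lengths of counterexamples. With $O(n^2\log^2n)$ further output queries, it is attained by polynomial-size hypotheses, in randomized polynomial time with a SAT oracle. We also prove that the algorithm of Abel and Reineke needs $2^{\Omega(n\log n)}$ output queries in the worst case.

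## 1 Introduction

Verifying a system requires models of its components, and a missing model can often be obtained by active learning [2]. The learner runs the system on inputs of its choice (output queries) and submits conjectured models to a teacher (equivalence queries). Frequently, however, the component of interest can be reached only through other components, whose behavior is already known.

Abel and Reineke [1] studied the basic case, in which a known machine $A$ produces the input of an unknown machine $B$. Let $n\le|B|$ be the size of a smallest machine that can replace $B$. Learning the composition as a black box takes up to $|A|\cdot n$ equivalence queries. Their algorithm takes at most $n$, but it comes with no bound on the number of output queries. Finding such a bound is one of the open problems of their paper.

In this paper, we improve their theorem on both kinds of queries. Let $k$ be the number of input symbols of $B$. For every fixed rational $\alpha>0$, we learn a minimum-size replacement for $B$ with

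$$\lceil\alpha n\rceil\ \text{ equivalence queries and }\ O\big(n^{1+(k-1)/\alpha}\big)\ \text{ output queries}$$

(Theorem 1). The learner does not know $n$, and neither bound involves $A$. We prove that the number of output queries is optimal up to a constant factor for deterministic learners (Theorem 3), and up to a factor $O(\log n)$ for randomized ones (Theorem 4). In particular, the budget of $n$ equivalence queries from [1] costs exactly $\Theta(n^k)$ output queries.

The basic algorithm is a weighted halving algorithm, and its hypotheses are very large. We show how to reduce them to $O(|A|\,n\log n)$ states while keeping both query counts independent of $A$. The resulting algorithm runs in randomized polynomial time with a SAT oracle (Theorem 2).

The algorithm of [1] conjectures only minimum-size right machines, and ours do not. This change is necessary. Every learner that conjectures only right machines of size polynomial in $n$ needs $2^{\Omega(n\log n)}$ queries, even when $|A|$ is polynomial in $n$ (Theorem 5). So the improvement over [1] is exponential, and it cannot be obtained by a better analysis of that algorithm.

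## 2 Problem statement

This section fixes the notation and recalls the learning problem of [1].

### 2.1 Basic notions

**Definition 1 (Mealy machine).** *A Mealy machine $M$ consists of finite nonempty sets $Q$, $I_M$ and $O_M$ of states, inputs and outputs, an initial state, and a function $\delta:Q\times I_M\to Q\times O_M$.*

We write $|M|$ for the number of states, $M(x)$ for the output word on input $x$, and $M_L(x)$ for its last symbol. The empty word is $\epsilon$, and $\log$ is the binary logarithm. We use the classical fact that two inequivalent machines with at most $N$ states each differ on a word of length at most $2N$.

**Definition 2 (Serial composition).** *For $O_A\subseteq I_M$, the machine $A\triangleright M$ is the product machine that passes each output of $A$ to $M$ within the same step. It computes $x\mapsto M(A(x))$.*

**Definition 3 (Right-equivalence).** *$M$ is right-equivalent to $B$ if $A\triangleright M$ and $A\triangleright B$ compute the same function.*

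### 2.2 The gray-box learning problem

The learner is given $A$ and the alphabets of $B$. Let $C=A\triangleright B$. An *output query* for $x$ returns $C(x)$. An *equivalence query* for a Mealy machine $H$ either confirms that $H$ is equivalent to $C$ or returns an arbitrary word $z$ with $H(z)\ne C(z)$. The learner must produce a minimum-size machine that is right-equivalent to $B$.

We denote this minimum size by $n$, and put $I=I_A$, $m=|A|$, $k=|I_B|\ge2$ and $p=|O_B|\ge2$. Asymptotic notation hides constants that depend only on $k$, $p$ and $\alpha$.

To *process* a counterexample $z$ means to ask an output query for it and then cut it at the first position where $H$ and $C$ differ. Afterwards $H_L(z)\ne C_L(z)$.

## 3 Preliminaries

Since $n$ is unknown, we consider candidates of all sizes at once and give larger candidates less weight. Call a machine over $I_B$ and $O_B$ *canonical* if all its states are reachable and are numbered in breadth-first order, for a fixed order on $I_B$.

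**Definition 4 (Weight).** *Let $c=(8p)^k$. A canonical machine with $j$ states has weight $w_j=c^{-j}(j!)^{-(k-1)}$. The weight $w(V)$ of a set $V$ is the sum of the weights of its members.*

**Lemma 1.** *The canonical machines with $j$ states have total weight at most $2^{-j}$.*

*Proof.* Scan the $kj$ transitions in breadth-first order. Exactly $j-1$ of them discover a new state. Once we know which ones, their targets are determined. Using $j\le2^j$ and $j^j\le e^jj!$, the number of machines is thus at most

$$2^{kj}\,j^{(k-1)j+1}\,p^{kj}\le\big(2e^{k-1}(2p)^k\big)^j(j!)^{k-1}\le(c/2)^j(j!)^{k-1}.\qquad\square$$

Our algorithms run in stages. A schedule prescribes how much weight each stage has to eliminate.

**Definition 5 (Schedule).** *Fix a rational $\alpha>0$. Let $\theta_0=1$, and for $t\ge1$ let*

$$q_t=\Big\lceil\big(c\,\lceil t/\alpha\rceil^{k-1}\big)^{1/\alpha}\Big\rceil,\qquad\theta_t=\theta_{t-1}/q_t,\qquad r_t=\lceil\log(4/\theta_t)\rceil.$$

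**Lemma 2.** *For $T=\lceil\alpha n\rceil$ we have $\theta_T\le w_n$, $\ \sum_{t\le T}q_t=O(n^{1+(k-1)/\alpha})$, and $r_T=O(n\log n)$.*

*Proof.* The function $\psi(x)=\ln(c\lceil x\rceil^{k-1})$ is positive and nondecreasing for $x>0$. Hence

$$\ln q_t\ge\frac{\psi(t/\alpha)}{\alpha}\ge\int_{(t-1)/\alpha}^{t/\alpha}\psi(x)\,dx.$$

Summing over $t\le T$ gives $\ln(1/\theta_T)\ge\int_0^n\psi(x)\,dx=\ln(1/w_n)$. The other two claims follow from $q_t=O(t^{(k-1)/\alpha})$. $\square$

## 4 Approach

We follow the principle of Bshouty et al. [8]: ask output queries while the candidates disagree substantially, and ask an equivalence query only when they nearly agree everywhere. A counterexample then eliminates almost all the weight. Measuring disagreement against the fixed thresholds $\theta_t$ gives the exact order of the number of output queries.

### 4.1 Candidates and dissent

A *candidate* is a canonical machine $M$ such that $A\triangleright M$ agrees with all output queries asked so far. Let $W$ be the total weight of the candidates. During stage $t$, let $V$ be the finite set of candidates with at most $r_t$ states. Both $W$ and $V$ shrink as queries are answered.

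A minimum-size right-equivalent machine, canonically numbered, is always a candidate. By Lemma 1, initially $W\le1$, and throughout stage $t$,

$$w_n\le W\le w(V)+\theta_t/4.\tag{1}$$

**Definition 6 (Vote, dissent).** *The vote of $M$ on $x\in I^+$ is $M_L(A(x))$. Let $f_V(x)$ be the symbol whose voters in $V$ have the largest weight, with ties broken by a fixed order. The dissent $\operatorname{dis}_V(x)$ is the weight of the members of $V$ whose vote is not $f_V(x)$.*

Let $M_V$ be the machine that runs all members of $V$ in parallel and outputs the symbol of largest weight. If $V=\emptyset$, it has a single state. The last output of $A\triangleright M_V$ on $x$ is $f_V(x)$.

The dissent of $x$ depends only on the last transition that $A\triangleright M_V$ takes on $x$. So a word of maximum dissent can be found by searching this machine.

### 4.2 Inference algorithm

In Algorithm 1, Minimize($H$) returns a smallest $M$ such that $A\triangleright M$ is equivalent to $H$. This requires no queries.

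**Algorithm 1: Main algorithm**

```
for t = 1, 2, ... do
    while some word x has dis_V(x) ≥ θ_t/2 do
        ask an output query for x
    H ← A ▷ M_V
    if the equivalence query for H succeeds then
        return Minimize(H)
    process the counterexample
```

**Theorem 1.** *Algorithm 1 returns a minimum-size right-equivalent machine after at most $\lceil\alpha n\rceil$ equivalence queries and $O(n^{1+(k-1)/\alpha})$ output queries. All its hypotheses have the form $A\triangleright M$.*

*Proof.* We show by induction that $W<\theta_t$ whenever stage $t$ ends without returning.

At the start of stage $t$ we have $w(V)\le\theta_{t-1}=q_t\theta_t$. Whatever its answer, each query in the while loop removes weight at least $\theta_t/2$ from $V$. So the loop asks at most $2q_t$ queries.

After the loop, every word has dissent less than $\theta_t/2$. A member of $V$ survives the processed counterexample $z$ only if it dissented on $z$. Thus $w(V)<\theta_t/2$ at the end of the stage, and (1) gives $W<\theta_t$.

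By (1) and Lemma 2, we always have $W\ge\theta_T$ for $T=\lceil\alpha n\rceil$. So the algorithm returns in stage $T$ at the latest, having asked at most $T$ equivalence queries and $\sum_{t\le T}(2q_t+1)$ output queries. The result is correct because the last hypothesis is equivalent to $C$. $\square$

The query bounds do not rely on the composition being serial. Consider any known synchronous network, possibly with feedback, in which every choice of the unknown component yields a well-defined Mealy machine. Let the vote of $M$ be the last output of the network with $M$ inserted, and let $H$ run these networks in parallel for all $M\in V$. The same proof gives the same bounds.

## 5 Implementation

Algorithm 1 builds the product of exponentially many machines. In this section, we replace the product by a hypothesis of polynomial size, and the search by calls to a SAT oracle. The implementation in [1] also relies on a SAT solver. Some such oracle is to be expected, since even minimizing a given right machine is NP-hard [15].

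Fix a stage $t$, and put $r=r_t$ and $N=2rm$. For a word $z$, let $Y(z)$ consist of the nonempty words that have length at most $2N$ or are suffixes of $z$. We examine dissent only on

$$X(z)=\{se\mid s\in I^*,\ |s|\le N,\ e\in Y(z)\}.$$

### 5.1 Finding words with large dissent

We sample candidates, as in [7], using the following result of Bellare, Goldreich and Petrank [6]. For every NP relation there is a randomized polynomial-time algorithm with an NP oracle that, on any instance having a witness, succeeds with at least a fixed positive probability and otherwise reports failure. Conditioned on success, it outputs a uniformly distributed witness.

**Lemma 3.** *Let $V\ne\emptyset$, $0<\eta\le1/16$ and $0<\gamma<1$. There is a randomized procedure* Test$(z,\eta)$ *with a SAT oracle that, with probability at least $1-\gamma$, does one of the following.*

1. *It returns a word $x\in X(z)$ with $\operatorname{dis}_V(x)\ge\eta\,w(V)$.*
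2. *It correctly reports that $\operatorname{dis}_V(x)<4\eta\,w(V)$ for all $x\in X(z)$, and returns a list of machines whose majority vote equals $f_V$ on $X(z)$.*

*Its running time is polynomial in $N$, $|I|$, $|z|$, $1/\eta$, $\log(1/\gamma)$ and the total length of the previous queries.*

*Proof.* For $j\le r$, the ratio $w_j/w_r$ is an integer with $O(r\log r)$ bits. The pairs $(M,i)$ with $M\in V$ and $1\le i\le w_{|M|}/w_r$ can be recognized in polynomial time. A uniformly random pair yields $M$ with probability proportional to its weight. By [6], we can therefore draw $K\ge3\eta^{-1}\ln(2p|X(z)|/\gamma)$ independent such machines, with failure probability at most $\gamma/2$. A polynomial $K$ suffices, since $\log|X(z)|$ is polynomially bounded.

For $x\in X(z)$ and $o\in O_B$, let $\pi(x,o)$ be the probability that a drawn machine does not vote $o$ on $x$. Let $\hat\pi(x,o)$ be the corresponding fraction of the sample. By the Chernoff bounds, each of the implications

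$$\pi(x,o)<\eta\ \Rightarrow\ \hat\pi(x,o)<2\eta,\qquad\pi(x,o)\ge4\eta\ \Rightarrow\ \hat\pi(x,o)\ge2\eta$$

fails with probability at most $e^{-\eta K/3}$. At most one premise applies to each pair $(x,o)$. So with probability at least $1-\gamma/2$, both implications hold for all pairs.

Use the oracle to search for an $x\in X(z)$ with $\hat\pi(x,o)\ge2\eta$ for all $o$. If there is one, the first implication gives outcome 1. Otherwise, each $x\in X(z)$ has a symbol $o$ with $\hat\pi(x,o)<2\eta$, and hence $\pi(x,o)<4\eta\le1/4$. This symbol is both the majority vote of the sample and $f_V(x)$, which gives outcome 2. $\square$

### 5.2 Constructing small hypotheses

The composition of $A$ with a member of $V$ can have $mr$ states. Nevertheless, a relative dissent below $1/(4r)$ already forces the majority to have a small machine. This threshold does not involve $m$, which keeps the number of output queries independent of $A$.

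**Lemma 4.** *Suppose that $V\ne\emptyset$ and $\operatorname{dis}_V(x)<w(V)/(4r)$ for all $x\in X(z)$. Then there is a Mealy machine $H$ with fewer than $N$ states such that $H_L=f_V$ on $Y(z)$. Given a list as in Lemma 3, it can be computed in polynomial time with a SAT oracle.*

*Proof.* Write $f=f_V$. For a suffix-closed set $Z$ of nonempty words with $I\subseteq Z\subseteq Y(z)$, the *row* of a word $s$ with $|s|\le N$ consists of the state of $A$ after $s$ and the values $f(se)$ for $e\in Z$.

*There are fewer than $N$ distinct rows.* Suppose that $s_1,\dots,s_{2r}$ have distinct rows and lead to the same state of $A$. Draw $M\in V$ with probability proportional to its weight. Say that a pair $i<j$ *collides* if $A(s_i)$ and $A(s_j)$ lead to the same state of $M$. As $|M|\le r$, at least $r$ pairs always collide.

On the other hand, fix a pair and an $e\in Z$ with $f(s_ie)\ne f(s_je)$. If the pair collides, then $A\triangleright M$ is in the same state after $s_i$ and $s_j$. So $M$ casts the same vote on $s_ie$ and $s_je$, and it dissents on one of them. This has probability less than $1/(2r)$. The expected number of colliding pairs is thus less than $\binom{2r}{2}/(2r)<r$, a contradiction. Hence there are at most $(2r-1)m<N$ rows.

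*Construction of $H$.* We run the observation-table method of [2,20] on $f$, which takes no queries to the teacher. We maintain a prefix-closed set $S$ of words with distinct rows, starting from $S=\{\epsilon\}$ and $Z=I$.

While some $sa\in SI$ has a row that does not occur in $S$, add $sa$ to $S$. Inductively, $|S|<N$ and all words in $SI$ have length at most $N$, so their rows are defined. When no word can be added, let $H$ have state set $S$ and initial state $\epsilon$. On input $a$, state $s$ outputs $f(sa)$ and moves to the member $s'$ of $S$ that has the row of $sa$.

For all $s\in S$ and $e\in Z$, the last output of $H$ on $e$ from state $s$ is $f(se)$. For $|e|=1$ this is the definition. For $e=ae'$ it follows by induction from $f(s'e')=f(sae')$. In particular, $H_L=f$ on $Z$.

Now use the oracle to search for a $y\in Y(z)$ with $H_L(y)\ne f(y)$. If there is none, we are done. Otherwise, add the nonempty suffixes of $y$ to $Z$ and repeat. The set $S$ must then grow, for otherwise $H$ would be unchanged and would yet agree with $f$ on $y$. So there are at most $N$ rounds. $\square$

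### 5.3 Handling counterexamples

The hypothesis of Lemma 4 for $z=\epsilon$ is only known to follow the majority on short words. A long counterexample might therefore eliminate little weight. We deal with this by continuing to ask output queries until Lemma 4 applies a second time, now with the counterexample included. The second hypothesis is never submitted, because its existence alone shows that enough weight has been removed.

**Algorithm 2: Algorithm with small hypotheses**

```
for t = 1, 2, ... do
    u ← 8·q_t;  z ← ε
    while u > 1 and V ≠ ∅ do
        η ← 1 / max(u, 16·r_t)
        if Test(z, η) returns a word x then
            ask an output query for x
            u ← (1 − η)·u
        else if z = ε then
            H ← the machine of Lemma 4
            if the equivalence query for H succeeds then
                return Minimize(H)
            z ← the processed counterexample
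        else
            break
```

**Theorem 2.** *Let $0<\gamma<1$. With probability at least $1-\gamma$, Algorithm 2 returns a minimum-size right-equivalent machine using*

- *at most $\lceil\alpha n\rceil$ equivalence queries, each for a machine with $O(mn\log n)$ states,*
- *$O(n^{1+(k-1)/\alpha}+n^2\log^2n)$ output queries, and*
- *time polynomial in $m$, $|I|$, $n$, $\log(1/\gamma)$ and the length of the longest counterexample, given a SAT oracle.*

*If* Test *and $f_V$ are computed by exhaustive search, the algorithm is deterministic and the first two bounds always hold.*

*Proof.* Run the $j$-th call of Test with error probability $\gamma/2^j$, and assume that no call errs. Since $4\eta\le1/(4r_t)$, Lemma 4 applies whenever Test has outcome 2.

As in Theorem 1, we show that $W<\theta_t$ after each completed stage $t$. Throughout the stage,

$$w(V)\le u\,\theta_t/8.\tag{2}$$

This holds initially, and each update of $u$ follows a query that removes at least an $\eta$-fraction of $w(V)$. If the loop ends because $u\le1$ or $V=\emptyset$, then (1) and (2) give $W<\theta_t$.

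Suppose that the loop ends at the break. Let $V$, $u$ and $\eta$ denote the values at the time when $H$ was built, and let $V'\subseteq V$ be the final set. Lemma 4, applied to $V'$ and $z$, gives a machine $H'$. All members of $V'$ vote $C_L(z)$ on $z$, so

$$H'_L(z)=f_{V'}(z)=C_L(z)\ne H_L(z).$$

Thus $H$ and $H'$ are inequivalent, and their last outputs differ on some $x$ with $|x|\le2N$. For this word, $f_{V'}(x)\ne f_V(x)$. The members of $V'$ that vote $f_{V'}(x)$ have weight at least $\frac34w(V')$, and they all dissent within $V$. By (2) and $\eta\le1/u$,

$$\tfrac34\,w(V')\le\operatorname{dis}_V(x)<4\eta\,w(V)\le\theta_t/2.$$

So $w(V')<\frac23\theta_t$, and (1) again gives $W<\theta_t$.

It follows that there are at most $\lceil\alpha n\rceil$ stages. Stage $t$ asks at most one equivalence query, for a machine with fewer than $2r_tm$ states.

While $u\ge16r_t$, each update lowers $u$ by one. Afterwards, each update multiplies $u$ by $1-1/(16r_t)$. So stage $t$ asks at most $8q_t+16r_t\ln(16r_t)+2$ output queries. Lemma 2 now gives the bounds on queries and hypotheses.

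Finally, whether $V\ne\emptyset$ is an NP question. So is whether some $j$-state machine $M$ makes $A\triangleright M$ equivalent to $H$, and Minimize asks this for $j=1,\dots,n$. Together with Lemmas 3 and 4, this gives the time bound. $\square$

## 6 Lower bounds

In this section, $n$ is an upper bound on $|B|$, which the learner may know. The learner has unlimited computing power and need not confirm its result by an equivalence query. In Sections 6.1 and 6.2, its hypotheses are arbitrary.

### 6.1 Turning the right machine into a lock

By the count in Lemma 1, an $n$-state machine holds at most $(k-1)n\log n+O(n)$ bits. We show that a small left machine can make all but $O(n)$ of them behave as one combination lock, which gives feedback only at prescribed points.

**Lemma 5.** *Let $n\ge2^{14}$. There are an integer $D$ with $(k-1)n(\log n-9)\le D\le(k-1)n\log n$ and machines $B_y$, for $y\in\{0,1\}^D$, with at most $n$ states and the following property. For every $\mathcal K\subseteq\{0,1\}^+$ such that $\mathcal K^*$ has a DFA with $\kappa$ states, there is a machine $A$ with binary inputs and $O(\kappa n\log^2n)$ states such that:*

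1. *At certain steps, determined by its earlier inputs, $A$ appends its input symbol to a string called the* guess*. The possible guesses are the binary strings of length at most $D$.*
2. *In the step after a bit is appended, $A\triangleright B_y$ outputs $1$ if the guess lies in $\mathcal K^*$ and is a prefix of $y$. All other outputs are $0$.*

*Proof.* Let $I_B=\{0,\dots,k-1\}$, and put

$$\ell=\lfloor\log(n/\log n)\rfloor,\qquad L=\lfloor n/2^\ell\rfloor-6,\qquad h=\lfloor\log L\rfloor.$$

Then $8\le L<2\log n$ and $h\le\ell$. Let $\langle j\rangle$ be the $h$-bit representation of $j<2^h$.

A *cell* is a triple $(u,i,a)$ with $u\in\{0,1\}^\ell$, $0\le i<L$ and $1\le a<k$. We split $y$ into one piece of $h+\ell$ bits per cell, so $D=(k-1)2^\ell L(h+\ell)$. We have $n\ge2^\ell L\ge n(1-7/\log n)\ge n/2$, and hence $\log n\ge h+\ell\ge\log n-2$. The bounds on $D$ follow.

*The right machine.* The states of $B_y$ are a sink and the states in the table below. The initial state is $\mathrm{tree}(\epsilon)$. We use $\mathrm{reg}(\epsilon)$ as another name for it, and $\mathrm{tree}(u)$ with $|u|=\ell$ as another name for $\mathrm{chain}(u,0)$. The symbol $\beta$ ranges over bits.

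| State | Range | Transitions |
|---|---|---|
| $\mathrm{tree}(u)$ | $u\in\{0,1\}^{<\ell}$ | on $\beta$ to $\mathrm{tree}(u\beta)$ |
| $\mathrm{chain}(u,i)$ | $u\in\{0,1\}^\ell$, $0\le i<L$ | on $0$ to $\mathrm{chain}(u,i+1)$; on $a\ge1$ to $\mathrm{chain}(v,j)$, where $\langle j\rangle v$ is the piece of cell $(u,i,a)$ |
| $\mathrm{chain}(u,L)$ | $u\in\{0,1\}^\ell$ | on $0$ to $\mathrm{count}(0)$; on $1$ to $\mathrm{reg}(u)$ |
| $\mathrm{count}(j)$ | $0\le j<2^h$ | on $0$ to $\mathrm{count}(j+1)$ if it exists; on $1$ to $\mathrm{reg}(\langle j\rangle)$ |
| $\mathrm{reg}(\beta z)$ | $z\in\{0,1\}^{<\ell}$ | on $\beta$ to $\mathrm{flag}(z)$ |
| $\mathrm{flag}(z)$ | $z\in\{0,1\}^{<\ell}$ | on $0$ and on $1$ to $\mathrm{reg}(z)$ |

All other transitions lead to the sink. The output is $1$ when a flag state reads $1$, and $0$ otherwise. The number of states is

$$(2^\ell-1)+2^\ell(L+1)+2^h+2(2^\ell-1)+(2^\ell-1)+1\le2^\ell(L+6)\le n.$$

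*The left machine.* A *check* takes two steps. In the first, $A$ appends its input bit to the guess and emits that bit. In the second, it emits $1$ if the guess lies in $\mathcal K^*$, and $0$ otherwise. Outside the first step of a check, $A$ ignores its input.

The machine $A$ goes through the cells in order. For cell $(u,i,a)$ it emits

$$u\,0^i\,a\,0^{L+1}\,1\ \ [h\text{ checks}]\ \ u\,0^i\,a\,0^{L-j'}\,1\ \ [\ell\text{ checks}],$$

where $\langle j'\rangle$ consists of the bits guessed in the first $h$ checks. After the last cell it emits $0$ forever. It has to store the cell, its position in this pattern, up to $h$ guessed bits, and a DFA state. This takes $O(\kappa n\log^2n)$ states.

*The composition.* Suppose that $B_y$ starts a cell in its initial state, and that the piece of the cell is $\langle j\rangle v$. The word $u0^ia$ leads to $\mathrm{chain}(v,j)$. From there, $0^{L+1}$ leads to $\mathrm{count}(j)$, and then $1$ leads to $\mathrm{reg}(\langle j\rangle)$.

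If the next $h$ guessed bits are right, then $j'=j$ and $B_y$ is back in its initial state. The second half of the pattern then leads to $\mathrm{reg}(v)$, and $\ell$ right bits again lead to the initial state. After each right bit, a flag state copies the second symbol of the check to the output. The first wrong bit leads to the sink. This proves property 2. $\square$

### 6.2 The number of output queries

We now choose $\mathcal K$ so that each equivalence query reveals only one codeword of $y$. A code of variable length lets the adversary spend more bits of $y$ wherever the learner spends more output queries. This is what makes the bound tight up to a constant factor.

**Theorem 3.** *Let $n\ge2^{14}$ and $E\ge0$. There is a machine $A$ with binary inputs and $\mathrm{poly}(n)$ states such that every deterministic learner that handles all $B$ with $|B|\le n$ using at most $E$ equivalence queries needs, in the worst case, more than*

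$$(E+1)\left(\frac18\Big(\frac n{512}\Big)^{(k-1)n/(E+1)}-1\right)$$

*output queries. For $E=\lceil\alpha n\rceil$, this is $\Omega(n^{1+(k-1)/\alpha})$, and $|A|=O(n\log^3n)$.*

*Proof.* Put $F=E+1$ and $b=\lfloor D/F\rfloor-2$. If $b<0$, the stated bound is negative, so assume $b\ge0$.

We encode an integer $g=g'2^b+g''$, where $g'\ge0$ and $0\le g''<2^b$, by the Golomb code [11]: the word $[g]$ is $1^{g'}0$ followed by the $b$ bits of $g''$. These words form a prefix-free set $\mathcal K$, and $\mathcal K^*$ has a DFA with $b+2$ states. Take $A$ from Lemma 5.

Call a tuple $(g_1,\dots,g_F)$ of nonnegative integers *admissible* if $\sum_ig_i\le F2^b$. Then $[g_1]\cdots[g_F]$ has length at most $F(b+1)+F\le D$. Padding it with zeros gives a string $y$, and thus a target $B_y$.

Suppose that a learner always succeeds with at most $R\le F(2^b-1)$ output queries. We treat its result $M$ as one more equivalence query, for $A\triangleright M$, so that there are at most $F$ of these.

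The adversary keeps fixed values $g_1,\dots,g_{i-1}$ and a finite set $G$ of values excluded for $g_i$. Initially $i=1$ and $G=\emptyset$. Its invariant is that every admissible tuple that starts with the fixed values and has $g_i\notin G$ agrees with all answers so far.

- *Output query.* If the guess starts with $[g_1]\cdots[g_{i-1}][g]$ for some $g$, the adversary adds $g$ to $G$. Since $\mathcal K$ is prefix-free, all remaining tuples now give the same answer. It has a $1$ for each leading codeword of the guess that matches the fixed values, and zeros elsewhere.
- *Equivalence query for $H$.* Let $g<\bar g$ be the two smallest values outside $G$. Let $x$ be an input with guess $[g_1]\cdots[g_{i-1}][g]$ that ends one step after the last guessed bit. If $H_L(x)=1$, the adversary fixes $g_i=\bar g$, and otherwise it fixes $g_i=g$. In both cases $x$ is a counterexample. The adversary returns it, increments $i$, and empties $G$.

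If $R_i$ output queries are asked while the index is $i$, then $g<\bar g\le R_i+1$. So the fixed values, followed by $g$ or $\bar g$ and then by zeros, always sum to at most $R+F\le F2^b$. Hence the input $x$ exists, and at all times some admissible tuple agrees with all answers. This includes the answer that refutes the learner's result, a contradiction.

Therefore $R>F(2^b-1)$, and $2^b\ge2^{D/F}/8$ gives the stated bound. For $E=\lceil\alpha n\rceil$, its exponent is $(k-1)/\alpha-O(1/n)$, and $b=O(\log n)$. $\square$

Thus Theorem 1 is optimal for every $\alpha$, and so is the deterministic version of Theorem 2 for $\alpha<k-1$. Theorem 3 also shows that polynomially many output queries cannot bring the number of equivalence queries down to $o(n)$.

**Theorem 4.** *For every $n$ there is a machine $A$ with $O(n\log^3n)$ states such that the following holds. If a randomized learner uses at most $E=\lceil\alpha n\rceil$ equivalence queries and $R$ output queries, and succeeds with probability at least $1/2$ for every $B$ with $|B|\le n$, then $R=\Omega(n^{1+(k-1)/\alpha}/\log n)$.*

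*Proof.* Let $n$ be large, and put $\Delta=\lceil n/\log n\rceil$, $F=E+1+\Delta$ and $b=\lfloor D/F\rfloor$. Then $b=\frac{k-1}{\alpha}\log n\pm O(1)$. Apply Lemma 5 with $\mathcal K=\{0,1\}^b$. Let $y$ consist of $F$ independent uniform blocks of $b$ bits, padded with zeros. Again we count the result as a last equivalence query.

The teacher discloses the blocks in order, and answers truthfully once all are disclosed. A *probe* compares a value with the first undisclosed block, and discloses that block if they are equal.

An output query can be answered by probing the further blocks of its guess until the first failure. No probe is needed if the guess deviates from the disclosed blocks.

For an equivalence query $H$, let $x_g$ be a fixed input that guesses the disclosed blocks followed by $g\in\{0,1\}^b$, and ends one step later. If $H_L(x_g)=1$ for some $g$, the teacher probes the least such $g$. On failure it returns $x_g$, and on success it repeats with the next block. If there is no such $g$, it discloses the next block $g$ without a probe and returns $x_g$.

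At most $P=R+E+1$ probes fail, so there are at most $P+F$ probes in all. Given the history, the first undisclosed block is uniform among the values not yet probed. A probe on a block with fewer than $2^{b-1}$ earlier failures thus succeeds with probability at most $2^{1-b}$. At most $P2^{1-b}$ blocks reach $2^{b-1}$ failures. So the expected number of successful probes is at most $(2P+F)2^{1-b}$.

If the result is correct, all $F$ blocks are disclosed, at least $\Delta$ of them by probes. Hence $\Delta/2\le(2P+F)2^{1-b}$, which gives $R\ge\Delta2^{b-3}-O(n)$. $\square$

### 6.3 Learners that conjecture small right machines

We finally construct a behavior that most targets exhibit on any single input, but that no small right machine exhibits on all inputs. A teacher who answers according to this behavior reveals almost nothing.

**Theorem 5.** *Let $n\ge36$ and $S\ge n$. There is a machine $A$ with at most $S\cdot\mathrm{poly}(n)$ states and input symbols such that the following holds. Every deterministic learner that handles all $B$ with $|B|\le n$, and whose hypotheses have the form $A\triangleright M$ with $|M|\le S$, asks at least $2^{\Omega(n\log n)}/S-1$ queries in the worst case. This holds already for $k=p=2$.*

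*Proof.* Put $\ell=\lfloor\log(n/18)\rfloor$, $J=2^\ell$ and $d=J\ell=\Theta(n\log n)$. We prove the bound $2^d/(16S)-1$, and may therefore assume $S\le2^d$. Let

$$\rho=\lceil\log S\rceil+3,\qquad\tau=\rho(d+1),\qquad U=\tau S.$$

*The right machines.* Split each $v\in\mathbb F_2^d$ into pieces $v^{(0)},\dots,v^{(J-1)}$ of $\ell$ bits, and define the binary words

$$\mathrm{enc}(v)=1v^{(0)}\ 01v^{(1)}\ \cdots\ 0^{J-1}1v^{(J-1)}\ 0^{J+1},\qquad\mathrm{end}=0^J1.$$

For $y\in\mathbb F_2^d$, the machine $B_y$ stores a parity bit, initially $0$, and a saved bit, initially undefined. Its control is either a position in $\{0,\dots,J\}$, initially $0$, or a register holding between $1$ and $\ell$ bits.

- At position $i<J$, input $0$ leads to position $i+1$, and input $1$ loads $y^{(i)}$ into the register.
- With a loaded register, the machine removes its first bit and adds the product of that bit and the input to the parity. When the register becomes empty, the machine returns to position $0$.
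- At position $J$, input $0$ leads to a sink if the saved bit is defined and differs from the parity. Otherwise the machine saves the parity, resets it to $0$, and returns to position $0$.
- At position $J$, input $1$ produces output $1$ and leads to the sink.

All other outputs are $0$. There are $6(3J-1)+1\le n$ states. On $\mathrm{enc}(v_1)\cdots\mathrm{enc}(v_\tau)\,\mathrm{end}$, only the last output can be $1$. It is $1$ exactly if the inner products $y\cdot v_1,\dots,y\cdot v_\tau$ are all equal.

*The left machine.* We claim that there are $v_1,\dots,v_U\in\mathbb F_2^d$ such that

$$\text{for each set of }\tau\text{ indices, fewer than }2^\rho\text{ vectors }y\text{ make }y\cdot v_a\text{ constant on that set.}\tag{3}$$

For a fixed set, these $y$ form a subspace. So a violation of (3) gives $\rho$ linearly independent affine equations that are satisfied by $\tau$ of the $v_a$. For independent uniform $v_a$, this has probability at most

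$$2^{\rho(d+1)}\binom U\tau2^{-\rho\tau}\le2^\tau(eS)^\tau(8S)^{-\tau}<1,$$

which proves the claim.

The machine $A$ has inputs $1,\dots,U$ and works in $\tau$ rounds. In round $i$ it takes the first input symbol as $a_i$ and emits $\mathrm{enc}(v_{a_i})$, ignoring the other inputs of the round. As soon as $a_1,\dots,a_i$ is neither constant nor strictly increasing, it emits $0$ forever instead. After $\tau$ completed rounds it emits $\mathrm{end}$, and then $0$ forever.

It stores the round, the latest $a_i$, whether the sequence is constant or increasing, and a position in the emitted word. This takes $O(\tau UJ^2)=S\cdot\mathrm{poly}(n)$ states.

Let $\Phi$ be the behavior that outputs $1$ at the last symbol of $\mathrm{end}$ if $a_1,\dots,a_\tau$ is constant, and $0$ everywhere else. By (3), on each input word, $A\triangleright B_y$ differs from $\Phi$ for fewer than $2^\rho$ vectors $y$.

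*No small right machine realizes $\Phi$.* Let $|M|\le S$, and let $\sigma_i(a)$ be the state of $M$ after $i$ copies of $\mathrm{enc}(v_a)$. Put $G_1=\{1,\dots,U\}$. Obtain $G_{i+1}$ by grouping $G_i$ according to $\sigma_i$ and deleting the least element of each group. Then $|G_\tau|\ge U-(\tau-1)S>0$.

Choose $a_\tau\in G_\tau$. For $i=\tau-1,\dots,1$, let $a_i$ be the least element of $G_i$ with $\sigma_i(a_i)=\sigma_i(a_{i+1})$. Then $a_i<a_{i+1}$, because $a_{i+1}\in G_{i+1}$ was not deleted.

By induction on $i$, the word $\mathrm{enc}(v_{a_1})\cdots\mathrm{enc}(v_{a_i})$ leads $M$ to $\sigma_i(a_i)$. So $M$ reaches the same state on the increasing sequence $a_1,\dots,a_\tau$ as on the constant sequence $a_\tau,\dots,a_\tau$. Since $\Phi$ distinguishes these two sequences, $A\triangleright M$ differs from $\Phi$.

*The adversary.* Answer each output query according to $\Phi$, and each equivalence query with a word on which the hypothesis differs from $\Phi$. The learner's result has at most $n\le S$ states and is refuted in the same way. Each answer is valid for all but fewer than $2^\rho$ vectors $y$.

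If the learner asks at most $R$ queries and $(R+1)2^\rho\le2^d$, then all answers are valid for some $y$, and the learner fails on $B_y$. Hence $R+1>2^{d-\rho}>2^d/(16S)$. $\square$

The algorithm of [1], including the variant in Section 5.4 of that paper, conjectures right machines with at most $n$ states plus an error state. It asks $\mathrm{poly}(n)$ equivalence queries. Taking $S=n+1$ gives the following.

**Corollary 1.** *Both versions of the algorithm of Abel and Reineke ask $2^{\Omega(n\log n)}$ output queries on some instances with $|B|\le n$ and $|A|=\mathrm{poly}(n)$.*

## 7 Related work

The closest earlier work is that of Abel and Reineke [1], who posed the problem and proved the bound of $n$ equivalence queries. Larrauri and Bloem studied minimization and synthesis [15] and conformance testing [16] of the right machine in the same composition. We know of no earlier learner for this problem whose numbers of output and equivalence queries are both polynomial in $n$ and independent of $A$.

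Without a left machine, Angluin's algorithm [2], as refined by Rivest and Schapire [22], uses $n$ equivalence queries and $O(kn^2+n\log\lambda)$ membership queries for counterexamples of length at most $\lambda$. The counterexamples in Theorem 3 have polynomial length, so for $k\ge3$ a known context makes learning strictly more expensive. Trade-offs between the two kinds of queries in the black-box setting were studied by Balcázar et al. [4] and Bshouty et al. [8]. Combination locks are a standard source of lower bounds in that setting.

Several papers learn minimum-size automata from a teacher who leaves some words unspecified, where these words are not known in advance [17,18,21]. The recent algorithm of Laumen, Snel and Vaandrager [17] comes with bounds of $O(kn2^{kn\log n})$ membership queries and $2^{(k-1+o(1))n\log n}$ validity queries.

Our upper bounds build on known techniques. Majority voting over candidates goes back to Barzdin and Freivalds [5] and Littlestone [19]. Its combination with membership queries to save equivalence queries is due to Bshouty et al. [8], and Algorithm 1 adapts their method to a target of unknown size. Bshouty et al. [7] implemented halving by sampling with an NP oracle. The quantity $(k-1)n\log n$ is familiar from the VC-dimension of automata [13].

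Hellerstein et al. [12] obtain small hypotheses from the majority function by means of certificates. Chase and Freitag [10] apply this kind of argument to DFAs, with certificates of $n(n+1)$ words. Applied to the whole composition, it gives query bounds that grow with $|A|$, which the collision argument of Lemma 4 avoids. Köbler and Lindner [14] showed in general that polynomial query complexity yields polynomial time with an oracle in $\mathrm{NP}^{\mathrm{NP}}$.

The adversary in Theorem 5 follows the method of approximate fingerprints [3] and its extension to membership queries [12]. Promises of the form "all equal or all distinct" are known from deterministic streaming lower bounds [9].

## 8 Discussion and future work

For fixed alphabets, deterministic gray-box learning with $\lceil\alpha n\rceil$ equivalence queries takes $\Theta(n^{1+(k-1)/\alpha})$ output queries, however large the known machine is. Reaching any polynomial bound requires hypotheses other than small right machines, although the final result still has minimum size.

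Two gaps remain. For $\alpha\ge k-1$, the term $n^2\log^2n$ dominates in Theorem 2, and we have not determined the optimal number of output queries with polynomial-size hypotheses in that range. For randomized learners, the bounds of Theorems 1 and 4 differ by a factor $\log n$.

Theorem 1 extends to networks with feedback, but Lemma 4 uses the fact that the input determines the state of $A$. It would be interesting to know for which topologies small hypotheses are compatible with query bounds that do not depend on the known part. Finally, our results concern the worst case, and Algorithm 2 has not been evaluated experimentally.
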